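# Kalman Filtering over Fading Channels: Integral Tests and Almost Sure Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error covariance $P_k$ of a Kalman filter grows along almost every sample path of a non-stationary $*$-mixing erasure channel, whose arrival probability $p_k$ may tend to zero. The plant is observable, is controllable from the noise, and has no stable modes. It may be degenerate and non-diagonalizable.

Suppose first that the spectral radius exceeds one. Under a monotonicity condition on the channel, an integral test decides whether $\liminf \log\mathrm{Tr}P_k/f(k)$ is zero or infinite. Here $f$ is a regular sublinear gauge, which must grow faster than $\log k$ if there are unit-circle modes. For burst-free channels the series is $\sum p_k^rf(k)^{r-1}$, where $r$ is the least number of samples that determine the strictly unstable modes. Under regularity conditions, and for independent or vanishing arrivals, we also find the growth rate of the peaks of $\log\mathrm{Tr}P_k$ with its exact constant.

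For spectral radius one, we obtain the order of the peaks and, for diagonalizable plants, the same integral test for $\mathrm{Tr}P_k$. An example with unit-circle Jordan blocks shows that the rate of escape can otherwise depend on the Diophantine type of a rotation angle.

## 1 Introduction

### 1.1 Background and Motivation

A remote estimator experiences a single realization of its channel. Most of the theory of Kalman filtering with packet losses nevertheless concerns averages over realizations.

Sinopoli et al. [2] showed that mean-square stability under i.i.d. losses has a critical arrival probability. Mo and Sinopoli [3] computed it for non-degenerate systems, and Park and Sahai [4] computed it in general by means of eigenvalue cycles. Finite-state Markov and cyclostationary channels were treated in [5], [6]. Convergence in distribution was proved in [7], and the stationary law was analyzed in [8] as the arrival probability tends to one.

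Wu, Shi, Anderson and Johansson [1] turned to sample paths and to non-stationary $*$-mixing channels. They proved zero–one laws for the finiteness of $\limsup\mathrm{Tr}P_k$ and $\liminf\mathrm{Tr}P_k$, and gave conditions in terms of $p_k$. For instance, the lower limit is finite if $\sum p_k^{\mathrm{I_o}}=\infty$, where $\mathrm{I_o}$ is the observability index, and is infinite if $\sum p_k<\infty$.

Finiteness is a coarse description. The upper limit is infinite for every i.i.d. channel that loses packets. When the link deteriorates, as it does for a receding transmitter, the lower limit may be infinite too. The remaining question is how fast the error grows at its best and at its worst moments. Results for a fixed stationary channel do not answer this when $p_k\to0$, and to our knowledge these rates have not been determined before.

### 1.2 Model and Contribution

We use the plant and channel model of [1], with additional regularity conditions on the channel. Neither one-step observability nor non-degeneracy is required.

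- **Lower envelope (Theorem 1).** Under the monotonicity condition (A3), a necessary and sufficient integral test gives the rate of escape. It applies to $\log\mathrm{Tr}P_k$ when the spectral radius exceeds one, at scales above $\log k$ if unit-circle modes are present. It applies to $\mathrm{Tr}P_k$ for diagonalizable plants of spectral radius one.
- **Upper envelope (Theorem 2).** Under the regular variation condition (A4), we find the peaks of $\log\mathrm{Tr}P_k$, with the exact constant, when the spectral radius exceeds one. For spectral radius one we find the peaks of $\mathrm{Tr}P_k$ up to constant factors.
- **An arithmetic obstruction (Theorem 3).** In an explicit family with unit-circle Jordan blocks, the escape exponent takes one value for almost every rotation angle and another on a dense $G_\delta$ set of angles.

As an illustration, take $A=\mathrm{diag}(2,-2)$, $C=[1\ \ 1]$, and independent arrivals with $p_k=k^{-\alpha}$, $1/2<\alpha<1$. Then almost surely (a.s.)

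$$
\liminf_{k\to\infty}\frac{\log\mathrm{Tr}P_k}{k^{2\alpha-1}(\log k)^{-\beta}}=\begin{cases}0,&\beta\le1,\\ \infty,&\beta>1,\end{cases}
\qquad
\limsup_{k\to\infty}\frac{\log\mathrm{Tr}P_k}{k^\alpha\log k}=4(1-\alpha)\log2 .
$$

The two envelope laws are analogues of the Dvoretzky–Erdős test [10] and the Erdős–Rényi law [11]. For independent channels, the constant in Theorem 2 is the eigenvalue-cycle quantity of [4]. What is new there is the sample-path law at time-varying and vanishing rates.

Several tools come from elsewhere. Zeros of linear recurrences were applied to observability under data losses in [12], and we use Schmidt's uniform bound [13]. Our counting of support constraints follows the scenario method of Calafiore and Campi [14]. Our treatment of clustered arrivals follows O'Brien's formula for the extremal index [15].

### 1.3 Paper Organization

Section 2 sets up the problem. Sections 3 and 4 treat the lower and upper envelopes. Section 5 gives the arithmetic example, and Section 6 concludes.

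*Notations.* Time intervals consist of integers. We write $|\cdot|$ for Euclidean norm or cardinality, and $X'$ for the transpose. The letters $c,K$ denote positive constants that may change from line to line. They do not depend on time, window length or sample path. A maximum over the empty set is zero.

## 2 Kalman Filtering over Fading Channels

### 2.1 Kalman Filtering with Packet Dropouts

The plant is
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n .
$$
The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $P_0\ge0$, $Q\ge0$ and $R>0$. Throughout, $(C,A)$ is observable, $(A,Q^{1/2})$ is controllable, and, as in [1]:

**(A1)** Every eigenvalue of $A$ has modulus at least one.

The arrival indicators $\gamma_k\in\{0,1\}$ are independent of the plant. Put
$$
S=\{k\ge1:\gamma_k=1\},\qquad p_k=\mathbb P(k\in S),\qquad \mathcal F_k=\sigma(\gamma_t,\gamma_ty_t:t\le k).
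$$
Given $\mathcal F_{k-1}$, the state $x_k$ is Gaussian with mean $\hat x_k$ and covariance $P_k$. We have $P_{k+1}=g(P_k)$ for $k\in S$ and $P_{k+1}=h(P_k)$ otherwise, where
$$
h(X)=AXA'+Q,\qquad g(X)=h(X)-AXC'(CXC'+R)^{-1}CXA' .
$$
Both maps are monotone, $h\ge g$, and $g^{t_0}(0)>0$ for some $t_0$ [1, Lemmas 1 and 2]. In particular, $\mathrm{Tr}P_k\ge c$ for large $k$.

For each eigenvalue modulus $\rho$, let $\mathcal X_\rho\subset\mathbb R^n$ be the corresponding spectral subspace, and let $x_\rho$ be the component of a vector $x$ in it. Let $\rho_{\max}$ be the spectral radius. Let $\nu$ be the size of the largest Jordan block on the unit circle, with $\nu=1$ if there is none.

### 2.2 $*$-mixing Fading Channels

**(A2)** The channel is $*$-mixing [9]. That is, there is a sequence $\psi(j)\downarrow0$ such that, for all large $j$ and all $k$,
$$
|\mathbb P(\mathcal A\cap\mathcal B)-\mathbb P(\mathcal A)\mathbb P(\mathcal B)|\le\psi(j)\,\mathbb P(\mathcal A)\mathbb P(\mathcal B)
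$$
whenever $\mathcal A\in\sigma(\gamma_t:t\le k)$ and $\mathcal B\in\sigma(\gamma_t:t\ge k+j)$.

Fix $N$ with $\psi(N)\le1/2$. Call finite sets of times $F_1,F_2,\dots$ *separated* if $\min F_{i+1}-\max F_i\ge N$. If nonnegative variables $X_1,\dots,X_j$ depend on the channel over separated sets, then
$$
2^{-j}\prod_i\mathbb EX_i\le\mathbb E\prod_iX_i\le2^j\prod_i\mathbb EX_i.\tag{1}
$$
Events $\mathcal E_i$ that depend on separated sets satisfy $\mathbb P(\bigcap_{i=a}^b\mathcal E_i^c)\le\prod_{i=a}^b(1-\tfrac12\mathbb P(\mathcal E_i))$. Hence, for such events,
$$
\sum_i\mathbb P(\mathcal E_i)=\infty\quad\Longrightarrow\quad\text{a.s. infinitely many }\mathcal E_i\text{ occur}.\tag{2}
$$

A *pattern* is a finite set $U$ of nonnegative integers containing $0$. Write $p_k(U)=\mathbb P(k+U\subset S)$. The channel is *burst-free* if $p_k(U)=O(p_k^{|U|})$ for every pattern $U$.

### 2.3 Problems of Interest

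We seek deterministic functions that describe the smallest and largest values of $\mathrm{Tr}P_k$ along almost every path. Our further conditions, (A3) and (A4), are stated where they are used. For $0<\alpha<1$, all conditions hold for the following channels:

- Independent arrivals with $p_k=k^{-\alpha}$.
- Arrivals that are conditionally independent with probabilities $k^{-\alpha}a(s_k)$, where $s_k$ is a stationary, irreducible, aperiodic finite Markov chain and $a\not\equiv0$ takes values in $[0,1]$.
- A link that opens at time $k$ with probability $k^{-\alpha}$, independently over $k$, and then stays open for a fixed number of steps.

The first two are burst-free.

## 3 The Lower Envelope

### 3.1 Main Result

Put $\mathcal X=\bigoplus_{\rho>1}\mathcal X_\rho$ if $\rho_{\max}>1$, and $\mathcal X=\mathbb R^n$ otherwise.

**Definition 1.** A finite set $F\subset\mathbb Z$ is *revealing* if no nonzero $x\in\mathcal X$ satisfies $CA^tx=0$ for all $t\in F$. The *sampling number* $r$ is the least size of a revealing set.

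Translates of revealing sets are revealing, and every revealing set has a revealing subset of size at most $n$. The number $r$ can be much smaller than $\mathrm{I_o}$. If $A$ is twice the cyclic shift on $\mathbb R^{2m}$ and $C$ reads $m$ consecutive coordinates, then $r=2$ and $\mathrm{I_o}=m+1$.

A *burst* is a pattern with at most $n$ elements whose consecutive elements differ by less than $N$. There are finitely many bursts. We replace the monotonicity of $p_k$ assumed in [1] by the following condition.

**(A3)** $p_l(U)\le Kp_k(U)$ for every burst $U$ and all $l\ge k$.

Let $\mathcal R$ be the finite set of tuples $(U_1,\dots,U_j)$ of bursts, $j\le n$, such that $\bigcup_i(t_i+U_i)$ is revealing for some integers $t_i$. A *gauge* is a nondecreasing function $f:\mathbb N\to[1,\infty)$ with $f(k)\to\infty$, $f(k)=o(k)$ and $f(2k)=O(f(k))$. Define
$$
\Sigma(f)=\sum_{k\ge1}\ \sum_{(U_1,\dots,U_j)\in\mathcal R}f(k)^{j-1}\prod_{i=1}^jp_k(U_i).
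$$

**Theorem 1.** *Let (A1)–(A3) hold, and let $f$ be a gauge. Consider either of the following cases.*

*(i) $\rho_{\max}>1$ and $Y_k=\log\mathrm{Tr}P_k$. If $A$ has an eigenvalue on the unit circle, assume also that $f(k)/\log k\to\infty$.*

*(ii) $\rho_{\max}=1$, $A$ is diagonalizable over $\mathbb C$, and $Y_k=\mathrm{Tr}P_k$.*

*Then, for every $P_0$, almost surely*
$$
\liminf_{k\to\infty}\frac{Y_k}{f(k)}=\begin{cases}0,&\Sigma(f)=\infty,\\ \infty,&\Sigma(f)<\infty.\end{cases}
$$
*If the channel is burst-free, then $\Sigma(f)<\infty$ if and only if $\sum_kp_k^rf(k)^{r-1}<\infty$.*

### 3.2 Supporting Lemmas

The first two lemmas hold for every arrival set $S$ and all $1\le T<k$.

**Lemma 1.** *If $u\ne0$ and $CA^{t-k}u=0$ for all $t\in S\cap[k-T,k)$, then*
$$
\mathrm{Tr}P_k\ge c\sum_{0\le j<\lfloor T/t_0\rfloor}\frac{|u|^2}{|A^{-jt_0}u|^2}.
$$

*Proof.* If $Cz=0$, then $g(X+zz')=g(X)+Azz'A'$. The same identity holds for $h$ and every $z$.

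Put $u_t=A^{t-k}u$. Suppose that $P_t\ge a\,u_tu_t'$ with $a\ge0$ and $k-T\le t\le k-t_0$. The identities above, monotonicity and $h\ge g$ give
$$
P_{t+t_0}\ge g^{t_0}(0)+a\,u_{t+t_0}u_{t+t_0}'\ge\big(a+c|u_{t+t_0}|^{-2}\big)u_{t+t_0}u_{t+t_0}' .
$$
Iterate from $t=k-t_0\lfloor T/t_0\rfloor$ and $a=0$, and take the trace. ∎

**Lemma 2.** *Let $F\subset S\cap[k-T,k)$ and $M\ge1$.*

*(i) If a row vector $\xi$ satisfies $|\xi x|\le M\max_{t\in F}|CA^{t-k}x|$ for all $x\in\mathbb R^n$, then $\xi P_k\xi'\le KM^2T^{2\nu-1}$.*

*(ii) Suppose that $|x|\le M\max_{t\in F}|CA^{t-k}x|$ for all $x\in\mathcal X$. Then $\mathrm{Tr}P_k\le KM^2T^{2\nu-1}$ if $\mathcal X=\mathbb R^n$, and $\mathrm{Tr}P_k\le KM^2k^{2\nu-1}$ otherwise.*

*Proof.* Fix $S$. For $t\in F$,
$$
y_t=CA^{t-k}x_k+e_t,\qquad e_t=v_t-\sum_{j=1}^{k-t}CA^{-j}w_{t+j-1}.
$$
Since $\|A^{-j}\|\le Kj^{\nu-1}$, we have $\mathbb E|e_t|^2\le KT^{2\nu-1}$.

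In (i), the Hahn–Banach theorem gives vectors $a_t$ with $\xi=\sum_{t\in F}a_t'CA^{t-k}$ and $\sum|a_t|\le M$. The estimate $\sum a_t'y_t$ of $\xi x_k$ has error $\sum a_t'e_t$. Minkowski's inequality and the optimality of the Kalman filter prove (i), and hence (ii) when $\mathcal X=\mathbb R^n$.

Otherwise $\mathbb R^n=\mathcal X\oplus\mathcal X_1$. For $t\le k$, the $\mathcal X_1$-component of $x_t$ has second moment at most $Kk^{2\nu-1}$. Estimate this component by zero, include its output in $e_t$, and apply the same argument to the $\mathcal X$-component. ∎

A revealing set can be very badly conditioned. The next lemma shows that a fixed proportion of the placements of a tuple are well conditioned.

**Lemma 3.** *For $(U_1,\dots,U_j)\in\mathcal R$ there is an integer $\ell$ with the following property. If $T\ge1$ and $a\in\mathbb Z^j$ has $\max_i|a_i|\le T$, then the cube $a+[0,\ell)^j$ contains a point $t$ such that*
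$$
|x|\le M_T\max_{i\le j,\ s\in U_i}|CA^{t_i+s}x|\qquad(x\in\mathcal X).\tag{3}
$$
*Here $M_T=e^{KT}$. In case (ii) of Theorem 1 one can take $M_T=K$.*

*Proof.* Stack the restrictions to $\mathcal X$ of the matrices $CA^{t_i+s}$. Some minor $\Delta(t)$ of order $\dim\mathcal X$ is not identically zero on $\mathbb Z^j$.

Let $\mathcal V$ be the space of functions of $t\in\mathbb Z^j$ that are polynomials of degree at most $n$ in the entries of $A^{t_1},\dots,A^{t_j}$. It contains $\Delta$ and has finite dimension $\ell$. The $j$ coordinate shifts act on it as commuting invertible operators. By the Cayley–Hamilton theorem, an element of $\mathcal V$ that vanishes on $[0,\ell)^j$ vanishes everywhere. Thus the maximum modulus on this cube is a norm on $\mathcal V$.

The shift by $-a$ has operator norm at most $e^{KT}$. Therefore $|\Delta(t)|\ge ce^{-KT}$ for some $t\in a+[0,\ell)^j$. The entries of the stacked matrix are at most $e^{KT}$, so Cramer's rule gives (3).

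In case (ii), all integer powers of $A$ are uniformly bounded. Every element of $\mathcal V$ is then bounded, so the shifts and the matrix entries are bounded uniformly in $T$. ∎

**Lemma 4.** *Let $U_1,\dots,U_j$ be bursts, $j\le n$. Let $J_1,\dots,J_j$ be intervals of length $m$ such that the sets $J_i+U_i$ are separated. Put $\mu_i=\min_{t\in J_i}p_t(U_i)$. If $\mathcal G\subset J_1\times\dots\times J_j$ has at least $\theta m^j$ elements, then*
$$
\mathbb P\big(\exists\,t\in\mathcal G:\ t_i+U_i\subset S\text{ for all }i\big)\ge c\,\theta^2\prod_i\min\{1,m\mu_i\}.
$$

*Proof.* We may assume that all $\mu_i>0$. Put
$$
X_{i,s}=\frac{1\{s+U_i\subset S\}}{p_s(U_i)},\qquad Z=\sum_{t\in\mathcal G}\prod_iX_{i,t_i},\qquad Z_i=\sum_{s\in J_i}X_{i,s}.
$$
By (1), $\mathbb EZ\ge2^{-j}\theta m^j$. Always $\mathbb EX_{i,s}X_{i,s'}\le1/\mu_i$, and this expectation is at most $4$ when $|s-s'|\ge(n+1)N$. Hence $\mathbb EZ_i^2\le4m^2+Km/\mu_i$.

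Since $Z\le\prod Z_i$, (1) gives $\mathbb EZ^2\le Km^{2j}/\prod_i\min\{1,m\mu_i\}$. Now use $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### 3.3 Proof of Theorem 1

**Convergent series.** Fix $b>0$. Let $\mathcal E_s$ be the event that $S$ contains a revealing set with at most $n$ elements, minimum $s$, and diameter at most $bf(s)$.

Cut such a set at its gaps of length at least $N$. This writes it as a union of separated sets $t_i+U_i$, with $(U_1,\dots,U_j)\in\mathcal R$ and $t_1=s$. For each tuple there are at most $(bf(s))^{j-1}$ choices of the other $t_i$. By (1) and (A3), each choice has probability at most $K\prod_ip_s(U_i)$. Therefore $\sum_s\mathbb P(\mathcal E_s)<\infty$.

Since $b$ is arbitrary and $f$ is a gauge, the following holds a.s. for every integer $a\ge1$. For all large $k$, the set $S\cap[k-T,k)$ with $T=\lfloor af(k)\rfloor$ is not revealing. Lemma 1 then applies with some $u\in\mathcal X$.

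In case (i), $|A^{-t}u|\le Ke^{-ct}|u|$, so $\mathrm{Tr}P_k\ge ce^{cT}$. In case (ii), $|A^{-t}u|\le K|u|$, so $\mathrm{Tr}P_k\ge cT$. In both cases $\liminf Y_k/f(k)\ge ca$, with $c$ independent of $a$. Let $a\to\infty$.

**Divergent series.** We first show that some tuple in $\mathcal R$ satisfies
$$
\sum_k\frac1{f(k)}\prod_{i=1}^j\min\{1,f(k)p_k(U_i)\}=\infty.\tag{4}
$$
If $f(k)p_k\le1$ for all large $k$, this is the hypothesis. Otherwise take $r$ copies of the burst $\{0\}$. Whenever $f(k)p_k>1$, we have $f(l)p_l\ge c$ for $k/2\le l\le k$. These values of $l$ contribute at least $ck/f(k)$ to (4), so the series diverges.

Fix such a tuple and $0<\varepsilon<1$, and take $\ell$ from Lemma 3. For large $a$, put
$$
m=\ell\lceil\varepsilon f(2^a)\rceil,\qquad T=2jm .
$$
Place $\lfloor2^a/T\rfloor$ consecutive windows of length $T$ in $[2^a,2^{a+1})$. Divide each window $[k-T,k)$ into $2j$ intervals of length $m$, and let $J_1,\dots,J_j$ be the odd-numbered ones. Once $m\ge(n+1)N$, all the sets $J_i+U_i$ are separated, both within and across windows.

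Let $\mathcal G$ consist of those $t\in\prod J_i$ for which $(t_i-k)_i$ satisfies (3). Tiling $\prod J_i$ by cubes of side $\ell$ shows that $|\mathcal G|\ge\ell^{-j}m^j$. Call the window *successful* if the event in Lemma 4 occurs. By that lemma and (A3), the success probabilities of the windows in $[2^a,2^{a+1})$ sum to at least
$$
c_\varepsilon\frac{2^a}{f(2^a)}\prod_i\min\{1,f(2^a)p_{2^{a+1}}(U_i)\}.
$$
Up to a constant factor, this dominates the part of (4) with $2^{a+1}\le k<2^{a+2}$. By (2), infinitely many windows are successful a.s.

For a successful window, $T\le K(\varepsilon f(k)+1)$ with $K$ independent of $\varepsilon$. Lemma 2(ii) gives $Y_k\le KT$, with an additional term $K\log k=o(f(k))$ when $\mathcal X\ne\mathbb R^n$. Thus $\liminf Y_k/f(k)\le K\varepsilon$. Let $\varepsilon\to0$ along a sequence. The lower limit is nonnegative because $\mathrm{Tr}P_k\ge c$.

**Burst-free channels.** The series $\sum p_k^rf(k)^{r-1}$ is part of $\Sigma(f)$. Suppose that it converges. The argument for (4) shows that $f(k)p_k\le1$ eventually. For a tuple in $\mathcal R$, put $s=\sum_i|U_i|\ge\max\{j,r\}$. For large $k$, its term is at most
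$$
Kf(k)^{s-1}p_k^s\le Kf(k)^{r-1}p_k^r .
$$
Hence $\Sigma(f)<\infty$. ∎

## 4 The Upper Envelope

### 4.1 Main Results

In this section (A3) is replaced by the following condition.

**(A4)** The sequence $\eta_k=-\log(1-p_k)$ is eventually finite and positive, and is regularly varying with index $-\alpha$, where $0\le\alpha<1$. Moreover,
$$
L_k:=\frac{(1-\alpha)\log k}{\eta_k}\to\infty,
$$
and at least one of the following holds:

- (a) the $\gamma_k$ are independent;
- (b) $p_k\to0$, and $p_k(U)/p_k$ converges for every pattern $U$.

Case (a) includes constant rates in $(0,1)$ and rates that tend slowly to one.

Let $q$ be the least positive integer such that $(\lambda/\mu)^q=1$ whenever a ratio $\lambda/\mu$ of eigenvalues is a root of unity. For $u\ne0$ put
$$
D(u)=\{t\in\mathbb Z:\ CA^{t+qj}u\ne0\text{ for some }j\in\mathbb Z\}.
$$
This set is $q$-periodic, and it is nonempty by observability. Packets received outside $D(u)$ carry no information about the trajectory $A^tu$. The family $\mathcal D_\rho=\{D(u):0\ne u\in\mathcal X_\rho\}$ is finite and closed under translation.

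We assign a rate $d(D)$ to each nonempty $q$-periodic set $D$. In case (a), $d(D)$ is the density of $D$. In case (b), a cluster of arrivals must be counted only once, so we put
$$
\mathcal E_t(D)=\{t\in S,\ S\cap D\cap(t,t+N)=\emptyset\},\qquad
d(D)=\lim_{k\to\infty}\frac1{qp_k}\sum_{t\in D\cap[k,k+q)}\mathbb P(\mathcal E_t(D)).
$$
The limit exists by inclusion–exclusion. For burst-free channels it is again the density.

The rate is positive. Indeed, for $t\in D$, the event $\{t\in S,\ S\cap[t+N,t+2N)=\emptyset\}$ has probability $(1-o(1))p_t$. It implies $\mathcal E_s(D)$ for the last $s\in S\cap D\cap[t,t+N)$.

Finally, define
$$
d_\rho=\min_{D\in\mathcal D_\rho}d(D),\qquad \Lambda=\max_\rho\frac{2\log\rho}{d_\rho}.
$$

**Theorem 2.** *Let (A1), (A2) and (A4) hold, and let $P_0$ be arbitrary.*

*(i) If $\rho_{\max}>1$, then*
$$
\limsup_{k\to\infty}\frac{\log\mathrm{Tr}P_k}{L_k}=\Lambda\qquad\text{a.s.}
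$$

*(ii) If $\rho_{\max}=1$, there are constants $0<c\le K<\infty$ such that*
$$
c\le\limsup_{k\to\infty}\frac{\mathrm{Tr}P_k}{L_k^{2\nu-1}}\le K\qquad\text{a.s.}
$$

The logarithmic laws also describe the realized error.

**Corollary 1.** *Theorem 1(i) with $f(k)/\log k\to\infty$, and Theorem 2(i) with $p_k\to0$, remain true when $\mathrm{Tr}P_k$ is replaced by $|x_k-\hat x_k|^2$. For any other $\mathcal F_{k-1}$-measurable predictors $\tilde x_k$, the corresponding lower and upper limits are a.s. at least as large.*

**Remark 1.** Let $\rho_{\max}>1$, and take independent arrivals with $p_k=k^{-\alpha}$, $1/r<\alpha<1$. The peaks of $\log\mathrm{Tr}P_k$ then follow $(1-\alpha)\Lambda k^\alpha\log k$. Moreover,
$$
\frac{\log\mathrm{Tr}P_k}{k^{(r\alpha-1)/(r-1)}(\log k)^{-\beta}}\to\infty\ \text{ a.s.}\quad\Longleftrightarrow\quad\beta>\frac1{r-1}.
$$
The example in Section 1.2 has $r=2$ and $d_2=1/2$.

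### 4.2 Supporting Lemmas

We use the following theorem of Schmidt [13]. There is a number $Z_0=Z_0(n)$ with this property. Let a complex sequence indexed by $\mathbb Z$ satisfy a linear recurrence of order at most $n$ with nonzero characteristic roots. Suppose that no ratio of two distinct roots is a root of unity. Then the sequence either vanishes identically or has at most $Z_0$ zeros.

The next lemma turns this statement about zeros into a statement about sizes. It needs no Diophantine assumption.

**Lemma 5.** *Fix $\rho$ and $0<\varepsilon<1$. There is $c_\varepsilon\in(0,1]$ such that the following holds for all large $T$. For every $x\in\mathbb R^n$ with $x_\rho\ne0$, there is $D\in\mathcal D_\rho$ such that*
$$
|CA^tx|\ge c_\varepsilon\rho^{-T}|x_\rho|
$$
*for all but at most $\varepsilon T$ points $t\in D\cap[-T,0)$.*

*Proof.* For $0\le a<q$ put
$$
\mathcal N_a=\{u\in\mathcal X_\rho:\ CA^{a+qj}u=0\text{ for all }j\in\mathbb Z\},\qquad \|u\|_a=\mathrm{dist}(u,\mathcal N_a).
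$$
The subspace $\mathcal N_a$ is invariant under $A^{\pm q}$.

*Step 1: choice of $D$.* If a set $E$ of residues has $\bigcap_{a\in E}\mathcal N_a=\{0\}$, then $\max_{a\in E}\|u\|_a\ge c_0|u|$ on $\mathcal X_\rho$. One constant $c_0$ serves all such sets.

Consequently, for $E=\{a:\|x_\rho\|_a<c_0|x_\rho|\}$, the intersection contains a nonzero $u\in\mathcal X_\rho$. Take $D=D(u)$. Then
$$
\|x_\rho\|_a\ge c_0|x_\rho|\qquad(a\in D\cap[0,q)).\tag{5}
$$

*Step 2: a block of fixed length.* Fix $\ell>4Z_0/\varepsilon$. For $y\in\mathbb R^n$, each coordinate of $j\mapsto CA^{a+qj}y$ satisfies Schmidt's hypothesis, by the choice of $q$. If this vector sequence has $Z_0+1$ zeros, it vanishes identically. In that case $y_\rho\in\mathcal N_a$, because the projection onto $\mathcal X_\rho$ is a polynomial in $A^q$.

Thus, for every $J\subset[0,\ell)$ of size $Z_0+1$, the seminorm $\|y_\rho\|_a$ vanishes on the kernel of the seminorm $\max_{j\in J}|CA^{a+qj}y|$. It is therefore bounded by a multiple of that seminorm. There are finitely many such $J$. Hence, for every $y$,
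$$
|CA^{a+qj}y|\ge c_\ell\|y_\rho\|_a\quad\text{for all but at most }Z_0\text{ indices }j\in[0,\ell).\tag{6}
$$

*Step 3: passing between blocks.* Put $i_0=\lfloor T/(q\ell)\rfloor$. The map $(A/\rho)^{-q\ell}$ induces a map $\bar A$ on $\mathcal X_\rho/\mathcal N_a$ whose eigenvalues have modulus one. On the complexified quotient, choose a Hermitian norm for which the generalized eigenspaces are orthogonal. The squared norm $\varphi(i)$ of $\bar A^i$ applied to the class of $x_\rho$ is then a polynomial in $i$ of degree at most $2n$.

Let $m=\lceil\varepsilon i_0/(4n)\rceil$. Suppose that $\varphi(i)<\tau$ for more than $2nm$ integers $i\in[1,i_0]$. Then $2n+1$ of them are mutually at least $m$ apart, and Lagrange interpolation gives
$$
\varphi(0)<(2n+1)(4n/\varepsilon)^{2n}\tau .
$$
By equivalence of norms, it follows that for all but at most $2nm\le\varepsilon i_0/2+2n$ indices $i\in[1,i_0]$,
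$$
\|A^{-q\ell i}x_\rho\|_a\ge c'_\varepsilon\rho^{-q\ell i}\|x_\rho\|_a\ge c'_\varepsilon\rho^{-T}\|x_\rho\|_a.\tag{7}
$$

Apply (6) to $y=A^{-q\ell i}x$, and combine it with (5) and (7). The times $a+qj-q\ell i$ with $a\in D\cap[0,q)$ cover $D\cap[-q\ell i_0,0)$. The number of exceptional times in $D\cap[-T,0)$ is at most
$$
q\ell+q\ell(\varepsilon i_0/2+2n)+qZ_0i_0\le\tfrac34\varepsilon T+(2n+1)q\ell,
$$
which is at most $\varepsilon T$ for large $T$. ∎

**Lemma 6.** *Assume (A2) and (A4). Let $T=T_k$ be integers with $T/L_k$ bounded away from $0$ and $\infty$, and put $W=[k-T,k)$.*

*(i) For every nonempty $q$-periodic set $D$,*
$$
\mathbb P(S\cap D\cap W=\emptyset)\ge e^{-(d(D)+o(1))\eta_kT}.
$$

*(ii) For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for large $k$. Consider any family of sets $B\subset W$ with $|B|\le n$. For each $B$, let $V(B)\subset W$ contain all but at most $\varepsilon T$ points of $D\cap W$, for some $D\in\mathcal D_\rho$ depending on $B$. Then*
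$$
\sum_B\mathbb P\big(B\subset S,\ S\cap V(B)=\emptyset\big)\le e^{-(1-\delta)d_\rho\eta_kT}.
$$

*Proof.* We have $T=o(k)$, $T\to\infty$ and $\eta_kT\to\infty$. By regular variation, $\eta_t/\eta_k\to1$ uniformly for $|t-k|\le2T$.

In case (a), statement (i) is immediate. Since $p_t\le\eta_t$, the sum in (ii) is at most
$$
(1+2\eta_kT)^n\,e^{-(d_\rho-\varepsilon-o(1))\eta_kT},
$$
which suffices.

In case (b), write $p=p_k\sim\eta_k$. Fix a small $\varepsilon$, and choose $N'\ge N$ with $\psi(N')\le\varepsilon$. Use consecutive blocks of length $b=\lceil\varepsilon/p\rceil$. The *core* of a block is obtained by deleting its first $N'$ points. Below, $k$ is large depending on $\varepsilon$, and the constants in $O(\cdot)$ do not depend on $\varepsilon$.

For a core $J$, we claim that
$$
\mathbb P(S\cap D\cap J\ne\emptyset)=\varepsilon d(D)+O(\varepsilon^2).\tag{8}
$$
Decompose the event according to the last point $t$ of $S\cap D\cap J$. The final $N$ positions of $J$ contribute $o(1)$. For any other $t\in D\cap J$, the event that $t$ is last is contained in $\mathcal E_t(D)$. The difference requires an arrival at $t$ and another in $J$ at distance at least $N$, so it has probability $O(p^2b)$ by (1). Summing over $t$ proves (8).

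*Proof of (i).* Cover $W$ by $\lceil T/b\rceil$ blocks. Let $z_i$ be the probability that $S\cap D$ misses the first $i$ blocks, with $z_{-1}=z_0=1$. An arrival in block $i+1$ lies either in its core or among its first $N'$ points. Mixing and (8) give
$$
z_i-z_{i+1}\le\big(\varepsilon d(D)+O(\varepsilon^2)\big)z_i+4N'p\,z_{i-1}.
$$
By induction,
$$
z_{i+1}\ge\big(1-\varepsilon d(D)-O(\varepsilon^2)\big)z_i\ge z_i/2 .
$$
The required probability is thus at least $e^{-(d(D)+O(\varepsilon))pT}$. Since $\varepsilon$ is arbitrary, (i) follows.

*Proof of (ii).* Choose a maximal subset $B'\subset B$ whose points are mutually at least $N'$ apart. Place $\lfloor T/b\rfloor$ blocks in $W$, and discard the at most $2n$ cores that lie within distance $N'$ of $B'$.

For a remaining core $J$, let $H_J$ be the probability that $S$ meets $V(B)\cap J$. Removing one point from $D$ lowers the probability in (8) by at most $2p$. Hence
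$$
\sum_JH_J\ge(d_\rho-O(\varepsilon))pT .
$$
Condition successively, in time order, on arrivals at the points of $B'$ and on the absence of arrivals in the sets $V(B)\cap J$. Each point contributes a factor at most $3p$, and each core a factor at most $1-(1-\varepsilon)H_J$. Therefore
$$
\mathbb P\big(B\subset S,\ S\cap V(B)=\emptyset\big)\le(3p)^{|B'|}e^{-(d_\rho-O(\varepsilon))pT}.
$$
At most $2^{2nN'}$ sets $B$ give the same $B'$. The prefactors thus sum to at most $2^{2nN'}(1+3pT)^n=e^{o(pT)}$. Taking $\varepsilon$ small proves (ii). ∎

We must now control all state directions at once. A union bound that loses a power of $T$ would change the constant $\Lambda$, because $T$ can be a power of $k$. The following argument loses only a power of $\eta_kT$, which is of order $\log k$.

**Lemma 7.** *In the setting of Lemma 6, let $\xi$ be a row vector with $|\xi x|\le|x_\rho|$ for all $x$. For every $\delta>0$ there is $K_\delta$ such that, for large $k$,*
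$$
\mathbb P\big(\xi P_k\xi'>K_\delta\,\rho^{2T}T^{2\nu-1}\big)\le e^{-(1-\delta)d_\rho\eta_kT}.
$$

*Proof.* Take $\varepsilon$ from Lemma 6(ii) and $c_\varepsilon$ from Lemma 5. Put $M=2\rho^T/c_\varepsilon$. For $B\subset W$, define the closed convex set
$$
\mathcal K(B)=\{x:\ \xi x=M,\ \ |CA^{t-k}x|\le1\text{ for all }t\in B\}.
$$
When it is nonempty, let $x(B)$ be its unique point of least norm, and put
$$
V(B)=\{t\in W:\ |CA^{t-k}x(B)|>1\}.
$$
These objects are deterministic. Since $|x(B)_\rho|\ge M$, Lemma 5 shows that the sets $V(B)$ satisfy the hypothesis of Lemma 6(ii).

Put $F=S\cap W$. If $\mathcal K(F)$ is empty, scaling shows that $|\xi x|\le M\max_{t\in F}|CA^{t-k}x|$ for all $x$. Lemma 2(i) then gives $\xi P_k\xi'\le K_\delta\rho^{2T}T^{2\nu-1}$.

Suppose that $\mathcal K(F)$ is nonempty. Consider the convex sets $\mathcal K(\{t\})$, $t\in F$, together with
$$
\{x:\ \xi x=M,\ |x|<|x(F)|\}.
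$$
Their intersection is empty. By Helly's theorem, some subfamily of at most $n+1$ sets has empty intersection, and this subfamily must include the last set. Hence there is $B\subset F$ with $|B|\le n$ and $|x(B)|\ge|x(F)|$.

Since $x(F)\in\mathcal K(B)$, uniqueness gives $x(B)=x(F)$. Thus $B\subset S$ and $S\cap V(B)=\emptyset$. Lemma 6(ii) bounds the probability that such a set $B$ exists. ∎

### 4.3 Proofs of Statements

#### 4.3.1 Proof of Theorem 2

For $a>0$, define a grid by $k_{j+1}=k_j+\lceil aL_{k_j}\rceil$, starting from a large $k_1$. The series $\sum_jk_j^{-\beta}$ converges if and only if $\sum_kk^{-\beta}/L_k$ does. As $L_k$ is regularly varying with index $\alpha$,
$$
\sum_jk_j^{-\beta}<\infty\ \text{ if }\beta>1-\alpha,\qquad \sum_jk_j^{-\beta}=\infty\ \text{ if }\beta<1-\alpha.\tag{9}
$$

**Upper bounds.** For each $\rho$, take the functionals $\xi x=e'x_\rho$, where $e$ runs over an orthonormal basis of $\mathcal X_\rho$. Together they form a basis of the dual space, so $\mathrm{Tr}P_k\le K\sum_\xi\xi P_k\xi'$.

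For (i), fix $0<\delta<1/2$, and apply Lemma 7 with $T=\lceil(1+2\delta)L_k/d_\rho\rceil$. The exceptional probability is at most $k^{-\beta}$, where
$$
\beta=(1-\delta)(1+2\delta)(1-\alpha)>1-\alpha .
$$
Use the grid with $a=\delta$. By (9) and the Borel–Cantelli lemma, a.s.
$$
\log\mathrm{Tr}P_{k_j}\le\big((1+2\delta)\Lambda+o(1)\big)L_{k_j}.
$$
Since $P_{k+1}\le h(P_k)$, the quantity $\log(1+\mathrm{Tr}P_k)$ increases by at most $K$ per step, with $K$ independent of $\delta$. The upper limit over all $k$ is therefore at most $(1+2\delta)\Lambda+K\delta$. Let $\delta\to0$.

For (ii), apply Lemma 7 with $\delta=1/2$ and $T=\lceil4L_k/((1-\alpha)d_1)\rceil$. The exceptional probability is at most $k^{-2}$. Hence a.s. $\mathrm{Tr}P_k\le KL_k^{2\nu-1}$ for all large $k$.

**Lower bounds.** Fix a nonempty $q$-periodic set $D$ and $0<\delta<1$. Put $T=\lfloor(1-\delta)L_k/d(D)\rfloor$. On the grid with $a=2/d(D)$, the windows $[k-T,k)$ are eventually separated. By Lemma 6(i), each misses $S\cap D$ with probability at least $k^{-(1-\delta)(1-\alpha)-o(1)}$. By (2) and (9), this happens infinitely often a.s.

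For (i), choose $\rho>1$ attaining $\Lambda$ and $u\in\mathcal X_\rho$ with $d(D(u))=d_\rho$. Take $D=D(u)$. In a window that misses $S\cap D$, Lemma 1 applies to the vector $A^ku$. Since $\|A^{-t}|_{\mathcal X_\rho}\|\le K(1+t)^n\rho^{-t}$, it gives
$$
\mathrm{Tr}P_k\ge c\,\rho^{2T}T^{-2n}.
$$
The upper limit is thus at least $(1-\delta)\Lambda$. Let $\delta\to0$.

For (ii), take $D=\mathbb Z$ and $\delta=1/2$. Then $P_k\ge h^T(0)$ infinitely often. Controllability gives $h^n(0)\ge cI$, so
$$
\mathrm{Tr}\,h^T(0)\ge c\sum_{0\le i<\lfloor T/n\rfloor}\|A^{ni}\|^2\ge cT^{2\nu-1}.
$$
This completes the proof. ∎

#### 4.3.2 Proof of Corollary 1

Condition on $\mathcal F_{k-1}$, and project onto a leading eigenvector of $P_k$. The bound on a one-dimensional Gaussian density gives, for any predictor,
$$
\mathbb P\big(|x_k-\tilde x_k|\le k^{-2}\|P_k\|^{1/2}\big)\le k^{-2}.
$$
The conditional Markov inequality gives $\mathbb P(|x_k-\hat x_k|^2>k^2\mathrm{Tr}P_k)\le k^{-2}$. By the Borel–Cantelli lemma, a.s.
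$$
\log|x_k-\hat x_k|^2=\log\mathrm{Tr}P_k+O(\log k),\qquad
\log|x_k-\tilde x_k|^2\ge\log\mathrm{Tr}P_k-O(\log k).
$$
Under the stated hypotheses, $\log k$ is negligible compared with $f(k)$ and with $L_k$, respectively. ∎

## 5 Jordan Blocks on the Unit Circle

### 5.1 Main Result

The test in Theorem 1 depends on the plant only through the ranks of sampled observability matrices. We now show that these ranks do not determine the lower envelope when $\rho_{\max}=1$ and Jordan blocks are present.

Fix $\phi\in(0,\pi)$. Take the state $(z,a_1,b_1,a_2,b_2,a_3,b_3)\in\mathbb C\times\mathbb R^6\cong\mathbb R^8$. Let $A$ act by
$$
z\mapsto e^{\mathrm i\phi}z,\qquad (a_j,b_j)\mapsto(a_j+b_j,\,b_j)\ \ (j=1,3),\qquad (a_2,b_2)\mapsto-(a_2+b_2,\,b_2).
$$
Let $Q=I$, $R=I$, and
$$
Cx=(\mathrm{Re}\,z+b_1,\ \ a_1+a_2,\ \ a_3+\mathrm{Im}\,z,\ \ b_2,\ \ b_3).
$$
The proof of Lemma 8 below, with $T=1$ and no noise, shows that this system is observable.

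**Theorem 3.** *For this system, let the arrivals be independent with $p_k=k^{-\alpha}$, where $1/2<\alpha\le0.51$. Put*
$$
e(\phi)=\liminf_{k\to\infty}\frac{\log\mathrm{Tr}P_k}{\log k}.
$$

*(i) If $\phi/\pi$ is irrational with irrationality exponent $2$, then $e(\phi)=5(2\alpha-1)$ a.s.*

*(ii) If $|\phi/\pi-a/b|\le e^{-b}$ for infinitely many pairs of odd positive integers $a,b$, then $e(\phi)=3(2\alpha-1)$ a.s.*

**Remark 2.** Case (i) holds for Lebesgue-almost every $\phi$, and case (ii) holds on a dense $G_\delta$ set. Both sets are uncountable, so both contain angles for which $e^{\mathrm i\phi}$ is transcendental. Each sampled observability matrix has the same rank for all such angles, because its minors are Laurent polynomials in $e^{\mathrm i\phi}$ over $\mathbb Q(\mathrm i)$. The eigenvalue moduli and Jordan block sizes also agree. These data therefore do not determine $e(\phi)$.

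### 5.2 Supporting Lemmas

For $T\ge1$, put
$$
\kappa=\cos(T\phi/2),\qquad \sigma=\sin(T\phi/2),\qquad \Phi(T)=T^3+T^5\kappa^2 .
$$

**Lemma 8.** *If $t-T$ and $t$ belong to $S$, $T$ is odd, and $|\sigma|\ge1/2$, then $\mathrm{Tr}P_{t+1}\le K\Phi(T)$.*

*Proof.* We estimate the state at time $t$ from $y=y_t$ and $\bar y=y_{t-T}$. Superscripts denote output coordinates, and $O(\cdot)$ denotes root-mean-square error. Write $ze^{-\mathrm iT\phi/2}=\zeta_1+\mathrm i\zeta_2$. Then $z-ze^{-\mathrm iT\phi}=-2\sigma\zeta_2+2\mathrm i\sigma\zeta_1$, and
$$
\begin{aligned}
y^1-\bar y^1&=-2\sigma\zeta_2+O(T^{1/2}),\\
y^3-\bar y^3-Ty^5&=2\sigma\zeta_1+O(T^{3/2}),\\
\bar y^2-Ty^4&=a_1-a_2-Tb_1+O(T^{3/2}).
\end{aligned}
$$
The first two lines determine $z$ with error $O(T^{3/2})$. They determine $\mathrm{Re}\,z=\kappa\zeta_1-\sigma\zeta_2$, and hence $b_1$, with error $O(T^{1/2}+|\kappa|T^{3/2})$.

The third line then gives $a_1-a_2$ with error $O(T^{3/2}+|\kappa|T^{5/2})$. The remaining coordinates follow from $y$. One prediction step completes the proof. ∎

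**Lemma 9.** *Let $G\ge1$ be an integer with $3G<k$, and suppose that $[k-3G,k)$ contains at most two arrivals. Then either $\mathrm{Tr}P_k\ge cG$, or this interval contains two arrivals, at some distance $T$, and $\mathrm{Tr}P_k\ge c\Phi(T)$.*

*Proof.* We use two facts.

First, $h^G(0)\ge GI/4$. This is clear for the rotation block. For a Jordan block it follows from
$$
\sum_{j=0}^{G-1}\big(u_1^2+(ju_1+u_2)^2\big)\ge Gu_1^2+Gu_2^2/4 .
$$

Second, suppose that $P_s\ge GI/4$. Let $\chi_s\ne0,\chi_{s+1},\dots,\chi_k$ be vectors with $C\chi_i=0$ for all $i\in S\cap[s,k)$. Then
$$
\mathrm{Tr}P_k\ge\frac{|\chi_k|^2}{E_k},\qquad\text{where }E_i=\frac{4|\chi_s|^2}{G}+\sum_{j=s}^{i-1}|\chi_{j+1}-A\chi_j|^2.\tag{10}
$$
Indeed, $P_i\ge\chi_i\chi_i'/E_i$ holds for $i=s$. If it holds for $i$, then
$$
P_{i+1}\ge A\chi_i\chi_i'A'/E_i+I\ge\chi_{i+1}\chi_{i+1}'/E_{i+1},
$$
by monotonicity and the Cauchy–Schwarz inequality.

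If $[k-G,k)$ has no arrival, the first fact gives $\mathrm{Tr}P_k\ge cG$. Otherwise let $t$ be the last arrival before $k$. Consider the free trajectory with $a_1=1$, $a_2=-1$ and all other coordinates zero at time $t$. It has constant norm, and its output vanishes at all even distances from $t$. If $[t-G,t)$ has no arrival, then (10) with $s=t$ gives $\mathrm{Tr}P_k\ge cG$.

In the remaining case there is an arrival $s=t-T$ with $1\le T\le G$. The interval $[s-G,s)$ then has no arrival, so $P_s\ge GI/4$. If $T$ is even, the same trajectory gives $\mathrm{Tr}P_k\ge cG$.

Let $T$ be odd. Take the free trajectory whose value at time $t$ is
$$
z=e^{\mathrm iT\phi/2},\quad b_1=-\kappa,\quad a_2=-a_1=T\kappa/2,\quad a_3=-\sigma,\quad b_2=b_3=0 .
$$
Its output is zero at time $t$ and is $(0,0,-2\sigma,0,0)$ at time $s$.

Add to $(a_3,b_3)$ a correction $(\tilde a,\tilde b)$ that equals $(2\sigma,0)$ at time $s$ and vanishes from time $t$ on. For $T\ge3$, take
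$$
\tilde b_{s+i}=-\frac{12\sigma\,i(T-i)}{T^3-T},\qquad \tilde a_{s+i+1}=\tilde a_{s+i}+\tilde b_{s+i}\qquad(0\le i<T).
$$
For $T=1$, use a single jump. In both cases the sum in (10) is at most $KT^{-3}$.

The corrected path $\chi$ has zero output at both arrivals, and $|\chi_s|^2\le K(1+T^2\kappa^2)$. Also $|\chi_k|^2\ge1+T^2\kappa^2/4$, because $|z|$ and $|a_2|$ are conserved. Now (10) gives $\mathrm{Tr}P_k\ge c\min\{G,\Phi(T)\}$. ∎

### 5.3 Proof of Theorem 3

**Lower bounds.** Put $G=\lfloor k^{1/4}\rfloor$. The probability of an arrival at $s$ followed by two more within $4s^{1/4}$ steps is $O(s^{1/2-3\alpha})$, which is summable. Hence a.s. Lemma 9 applies for all large $k$.

Let $H(M)$ be the number of $T\ge1$ with $\Phi(T)\le M$. Suppose that $0<\beta<1/4$ and
$$
\sum_ss^{-2\alpha}H(s^\beta)<\infty.\tag{11}
$$
Then a.s., for large $s$, every pair of arrivals $s,s+T$ has $\Phi(T)>s^\beta$. Lemma 9 gives $e(\phi)\ge\beta$. The restriction $\beta<1/4$ is harmless, since $5(2\alpha-1)\le0.1$.

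Always $H(M)\le M^{1/3}$. Thus (11) holds for $\beta<3(2\alpha-1)$, which proves the lower bound in (ii).

In case (i), fix a small $\varepsilon>0$. The points $T\phi/(2\pi)$, $1\le T\le X$, are mutually at least $cX^{-1-\varepsilon}$ apart modulo one. If $X/2<T\le X$ and $\Phi(T)\le M$, then $T\phi/(2\pi)$ lies within $KM^{1/2}X^{-5/2}$ of $1/2$ modulo one. The number of such $T$ is therefore at most
$$
1+KM^{1/2}X^{-3/2+\varepsilon}.
$$
Sum over dyadic $X$ between $M^{1/5}$ and $2M^{1/3}$, and count all smaller $T$. This gives $H(M)\le KM^{1/5+\varepsilon}$. As $\varepsilon$ is arbitrary, (11) holds for every $\beta<5(2\alpha-1)$.

**Upper bounds.** Fix a small $\delta>0$. In $[2^i,2^{i+1})$, use the windows of Section 3.3 with two bursts $\{0\}$ and
$$
m=\lceil2^{i(2\alpha-1+\delta)}\rceil\le2^{i\alpha}.
$$
Every pair in $J_1\times J_2$ has distance $T\le3m$. Suppose that $\mathcal G$ contains a proportion at least $\theta$ of these pairs. By Lemma 4, the success probabilities of the windows in $[2^i,2^{i+1})$ sum to at least
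$$
c\,\frac{2^i}{m}\,\theta^2(m2^{-i\alpha})^2\ge c\,\theta^22^{i\delta}.\tag{12}
$$

In case (i), let $\mathcal G$ consist of the pairs with $T$ odd and $|\sigma|\ge1/2$. Uniform equidistribution of an irrational rotation gives $\theta\ge c$. By (2), (12) and Lemma 8, a.s. $\mathrm{Tr}P_k\le Km^5$ infinitely often. Hence $e(\phi)\le5(2\alpha-1+\delta)$.

In case (ii), take a large denominator $b$ from the hypothesis, and the largest $i$ with $m\le e^{b/3}$. Then $b\le Ki$. Let $\mathcal G$ consist of the pairs for which $T$ is an odd multiple of $b$, so that $\theta\ge1/(4b)$.

For these pairs, $|\kappa|\le2Te^{-b}$. When $b$ is large, it follows that $T|\kappa|\le1$ and $|\sigma|\ge1/2$, and so $\Phi(T)\le Km^3$. The right side of (12) tends to infinity along these values of $i$. By (2) and Lemma 8, $e(\phi)\le3(2\alpha-1+\delta)$ a.s.

Letting $\delta\to0$ completes the proof. ∎

## 6 Conclusions

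Under the stated channel conditions, the two envelopes of the filtering error have different causes. The lower envelope is set by rare clusters of packets that determine the state, and for burst-free channels it depends on the plant through the sampling number $r$. The upper envelope is set by long periods in which every arrival misses the residue classes where some mode is visible. For strictly unstable plants and at scales above $\log k$, no predictor improves on either envelope.

Several cases are not settled here. We do not identify the constant in Theorem 2(ii), or treat the peaks at the boundary index $\alpha=1$. For plants with both strictly unstable and unit-circle modes, the integral test is proved only for gauges that grow faster than $\log k$. For general non-diagonalizable plants of spectral radius one, the lower envelope remains open, and Theorem 3 shows that it can depend on the arithmetic of the eigenvalues.
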